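# Minimax Rates for Online Distributionally Robust Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in $d$-rectangular linear distributionally robust Markov decision processes (DRMDPs) with total variation radius $\rho$, horizon $H$ and a fail state. Let $L=\min\{H,1/\rho\}$. When the feature covariance of every policy has smallest eigenvalue at least $\alpha\asymp1/d$, Liu and Xu (2024a) obtain average suboptimality $\tilde O(d^2H^2/\sqrt K)$ over $K$ episodes. The best later bound is $\tilde O(dHL/\sqrt K)$. We require the eigenvalue condition for only one unknown $\zeta$-optimal policy. For $0<\rho\le1/4$ and polynomially large $K$, we show that the minimax rate is
$$\tilde\Theta\Big(\frac{G}{\sqrt K}+\Big(\frac{\zeta G^2}{K}\Big)^{1/3}\Big),\qquad G=\min\Big\{\frac{L^2}{\sqrt\alpha},\frac{L^{3/2}}{\alpha}\Big\}.$$
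A polynomial-time algorithm attains this rate. In the setting of the earlier work, the rate is $\min\{\sqrt d\,L^2,\,dL^{3/2}\}/\sqrt K$. We also prove that without a coverage condition no algorithm can guarantee vanishing suboptimality, even with a fail state.

## 1 INTRODUCTION

A policy trained in a simulator is usually deployed under somewhat different dynamics. DRMDPs account for this by scoring a policy under the worst transition kernel near the training kernel. In the online problem, the agent sees only trajectories from the training kernel, yet each policy it plays is judged by its worst-case value.

Liu and Xu (2024a) initiated the study of this problem with linear function approximation. Their main theorem bounds the average suboptimality of the algorithm DR-LSVI-UCB by $\tilde O(\sqrt{H^3/K})$ plus $\tilde O(dH/K)$ times a data-dependent sum, the $d$-rectangular estimation error. This sum can be linear in $K$ (Zheng and Lin, 2026). To obtain a rate beyond the tabular case, Liu and Xu assume that every policy has feature covariance at least $\alpha I$, which gives $\tilde O(dH^2/(\alpha\sqrt K))$. For $\alpha\asymp1/d$ and large $K$, the algorithm We-DRIVE-U of Liu, Wang and Xu (2024) improves this to $\tilde O(dHL/\sqrt K)$.

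Neither bound was known to be tight. Moreover, their common assumption says that every policy already explores. We therefore ask:

> *What is the optimal rate for online linear DRMDPs, and how much coverage does it require?*

**Our contributions** are the following.

- **A faster rate under a weaker assumption.** We give a polynomial-time algorithm, DR-LSVI-OD, whose leading term is $\tilde O(G/\sqrt K)$ when only an optimal robust policy covers the features. For $\alpha\asymp1/d$, this improves on We-DRIVE-U by the factor $(H/L)\max\{\sqrt d,\sqrt L\}$.
- **A matching lower bound.** Both branches of $G$ are necessary, even if every policy covers the features.
- **The price of suboptimal coverage.** If the covering policy is only $\zeta$-optimal, the rate acquires the term $(\zeta G^2/K)^{1/3}$, which is also tight. Without coverage, the worst-case average suboptimality stays at $\Omega(\rho L^2)$.

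The table compares leading terms for $\alpha\asymp 1/d$, omitting logarithms.

| Result | Policies required to cover | Average suboptimality |
|---|---|---|
| Liu and Xu (2024a) | all | $d^2H^2/\sqrt K$ |
| Liu, Wang and Xu (2024) | all | $dHL/\sqrt K$ |
| Theorem 5.1 | one optimal policy | $\min\{\sqrt dL^2,dL^{3/2}\}/\sqrt K$ |
| Theorem 5.3 (lower bound) | all | $\min\{\sqrt dL^2,dL^{3/2}\}/\sqrt K$ |

## 2 RELATED WORK

**Linear DRMDPs.** Ma et al. (2022), Liu and Xu (2024b) and Wang, Shi and Chi (2024) study the offline problem. We use the coordinatewise dual regression from this line of work and from Liu and Xu (2024a). The closest online result is that of Liu, Wang and Xu (2024), who also give a lower bound $\Omega(dH^{1/2}L/\sqrt K)$; see Remark 5.4. Zheng and Lin (2026) obtain the rate $dHL/\sqrt K$ for Markov games under a structural condition. Gu et al. (2025) obtain $d^2H^2/\sqrt K$ for policy optimization. Ghosh, Atia and Wang (2025) treat general function classes under completeness assumptions.

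**Total variation uncertainty.** The shrinkage of robust values to the range $1/\rho$ was exploited by Shi et al. (2023) and Liu and Xu (2024b). Lu et al. (2024) and He et al. (2025) observed that, with a fail state, the nominal kernel dominates the worst-case kernel on all other states. Proposition 3.3 restates these facts. The impossibility result of Lu et al. concerns models without a fail state. Ours arises because the factor distributions need not be identifiable.

**Exploration in linear models.** Our design step runs LSVI-UCB (Jin et al., 2020) on rewards produced by matrix multiplicative weights (Arora and Kale, 2007). The use of a regret minimizer for experimental design follows Wagenmaker and Jamieson (2022). Our variance analysis builds on Azar et al. (2013, 2017). There are non-robust precedents for greedy learning under diverse features (Bastani et al., 2021) and for conditions on the optimal policy's features (Papini et al., 2021). Regret of order $K^{2/3}$ also appears elsewhere when information is costly (Kirschner et al., 2020; Hao et al., 2021).

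## 3 LINEAR DRMDPS AND FEATURE COVERAGE

### 3.1 Preliminaries

The state space $\mathcal S$ is a standard Borel space, the action space $\mathcal A$ is finite, and $\rho\in[0,1]$. We write $\mu V=\int V\,d\mu$ and $[V]_t=\min\{V,t\}$. The vector $\mathbf 1_i$ is the $i$-th unit vector.

**Assumption 3.1** (Linear MDP with a fail state; Liu and Xu, 2024a). A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. The rewards $r_h=\langle\phi,\theta_h\rangle\in[0,1]$ are known. The nominal kernel is $P_h(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$ for unknown probability measures $\mu_{h,i}$. A known state $s_f$ is absorbing and has reward zero.

Each factor $\mu_{h,i}$ may be perturbed separately. Define
$$T_{h,i}V=\inf_{D_{TV}(\mu\|\mu_{h,i})\le\rho}\mu V,\qquad \mathbb T_hV(s,a)=\sum_i\phi_i(s,a)T_{h,i}V.$$
The robust values satisfy $Q_h^\pi=r_h+\mathbb T_hV^\pi_{h+1}$ and $V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a)$, with $V^\pi_{H+1}=0$. The optimal values satisfy $Q_h^\star=r_h+\mathbb T_hV^\star_{h+1}$ and $V_h^\star=\max_aQ_h^\star$ (Liu and Xu, 2024a, Section 3.3).

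In episode $k$, the agent selects a Markov policy $\pi^k$. It then receives an independent initial state $s_1^k$ from a fixed unknown distribution and runs $\pi^k$ under $P$. Its performance is
$$\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

### 3.2 Coverage by a Single Policy

The symbol $\mathbb E_\pi$ always refers to the nominal dynamics. Let $\Sigma_h^\pi=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. The earlier rates assume
$$\Sigma_h^\pi\succeq\alpha I\quad\text{for all }\pi\text{ and }h.\tag{1}$$
For $d\ge2$, condition (1) already requires a random initial state. We replace it with the following.

**Assumption 3.2** ($(\alpha,\zeta)$-coverage). Some Markov policy $\pi^\circ$, unknown and possibly randomized, satisfies $\Sigma_h^{\pi^\circ}\succeq\alpha I$ and $\|V_h^\star-V_h^{\pi^\circ}\|_\infty\le\zeta$ for all $h$.

Taking traces shows that $\alpha\le1/d$. Condition (1) implies Assumption 3.2 with $\zeta=0$. At the other extreme, $\zeta=L$ only asks that some policy covers the features.

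### 3.3 Comparing Robust and Nominal Backups

**Proposition 3.3.** Let $V,V'\ge0$ be bounded and vanish at $s_f$.

(a) We have
$$T_{h,i}V=\max_{t\ge0}\{\mu_{h,i}[V]_t-\rho t\}=\min\{\bar\mu V:\ 0\le\bar\mu\le\mu_{h,i},\ \bar\mu(\mathcal S)=1-\rho\},$$
and the maximum is attained in $[0,\|V\|_\infty]$.

(b) There is a kernel $0\le\bar P_h\le P_h$ of total mass $1-\rho$ such that $\mathbb T_hV-\mathbb T_hV'=\bar P_h(V-V')$. In particular,
$$|\mathbb T_hV-\mathbb T_hV'|\le(1-\rho)\|V-V'\|_\infty,\qquad|\mathbb T_hV-\mathbb T_hV'-P_h(V-V')|\le\rho\|V-V'\|_\infty.\tag{2}$$

By induction, robust values vanish at $s_f$ and are at most $g_h:=\sum_{j=0}^{H-h}(1-\rho)^j\le L$.

Define the robust gap $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\ge0$. For any policy $\pi$, part (b) shows that $W_h=V_h^\star-V_h^\pi$ satisfies
$$W_h(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\big[\Delta_h(s,a)+\bar P_hW_{h+1}(s,a)\big],\tag{3}$$
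where the kernels $\bar P_h$ depend on $\pi$.

## 4 ROBUST LEAST SQUARES VALUE ITERATION WITH ONLINE DESIGN

The robust backup depends on each factor separately, whereas a transition reveals only a mixture of factors. Repeating an uncertain action therefore need not reduce its uncertainty. Our algorithm instead searches for a mixture of nearly optimal policies with well-conditioned features.

Fix $K\ge3$ and $\delta\in(0,1)$. Set
$$\iota=\log(K/\delta),\qquad H_1=\min\{H,\lceil\rho^{-1}\log K\rceil\},\qquad H_2=\min\{H,2H_1\}.$$
Then $L\le H_1\le H_2\le4L\iota$ and $\rho H_1\le2\iota$. After step $H_2$, our policies take a fixed action. For absolute constants $c_0,c_1,c_\beta\ge1$ chosen in the proofs, set
$$n_0=\Big\lceil\frac{c_0d^3H_2^2\iota^2}{\alpha^2}\Big\rceil,\qquad\beta=c_\beta d\sqrt\iota,\qquad\varepsilon(n)=\frac{c_1G\iota^{3/2}}{\sqrt n}.$$
We abbreviate $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$.

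### 4.1 Estimating the Robust Gaps

The procedure **Fit** takes $n$ trajectories and sets $\hat V_{H_2+1}=0$. For $h=H_2,\dots,1$, it computes
$$\Lambda_h=\sum_{\tau=1}^n\phi_h^\tau\phi_h^{\tau\top},\qquad\hat z_h(t)=\Lambda_h^\dagger\sum_{\tau=1}^n\phi_h^\tau[\hat V_{h+1}(s_{h+1}^\tau)]_t,$$
$$\hat\nu_{h,i}=\min\Big\{\max_{t\in[0,L]}\big(\hat z_{h,i}(t)-\rho t\big),\ g_h-1\Big\},$$
$$\hat Q_h=(r_h+\phi^\top\hat\nu_h)\mathbb 1\{s\ne s_f\},\qquad\hat V_h=\max_a\hat Q_h.$$
Thus $0\le\hat V_h\le g_h$. The objective in $t$ is piecewise linear, so sorting the sample values suffices to maximize it.

Fit returns the greedy policy $\hat\pi$ and the estimated gaps. These are $\hat\Delta_h=\hat V_h-\hat Q_h$ for $h\le H_1$, and $\hat\Delta_h=0$ for $h>H_1$. Define
$$\mathrm{cost}(\pi)=\mathbb E_\pi\sum_{h\le H_1}\hat\Delta_h(s_h,a_h),$$
so that $\mathrm{cost}(\hat\pi)=0$. The cost and covariances of a mixture of policies are defined by averaging.

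### 4.2 Design under a Cost Budget

The procedure **Design**$(\hat\Delta,\hat\pi,B)$ collects its own data. Let $\kappa=\alpha/(2B)$. In its $j$-th episode, it does the following.

1. For $h\le H_2$, form
$$M_h^j=\sum_{\tau<j}\phi_h^\tau\phi_h^{\tau\top},\qquad X_h^j=\frac{\exp(-M_h^j)}{\sum_{h'\le H_2}\operatorname{tr}\exp(-M_{h'}^j)},\qquad R_h^j=\phi^\top X_h^j\phi-\kappa\hat\Delta_h.$$
2. Starting from $U^j_{H_2+1}=0$, compute for $h=H_2,\dots,1$
$$w_h^j=(I+M_h^j)^{-1}\sum_{\tau<j}\phi_h^\tau U^j_{h+1}(s_{h+1}^\tau),$$
$$U_h^j(s)=\max_a\Big\{R_h^j(s,a)+\mathrm{clip}_{[0,1]}\big(\phi(s,a)^\top w_h^j+\beta\|\phi(s,a)\|_{(I+M_h^j)^{-1}}\big)\Big\}.$$
3. Run the maximizing policy $\pi^j$ and record $b_j=\sum_{h\le H_2}\phi_h^{j\top}X_h^j\phi_h^j\in[0,1]$.

Design stops at the first $J$ with $\sum_{j\le J}b_j\ge\alpha n_0/4$ or $J=n_0$. It returns the mixture with weight $1/n_0$ on each of $\pi^1,\dots,\pi^J$ and the remaining weight on $\hat\pi$.

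> **Algorithm 1: DR-LSVI-OD**
>
> Input: $\alpha,\zeta,K,\delta$. Set $N=\min\{K,(GK/\zeta)^{2/3}\}$, with $N=K$ if $\zeta=0$.
>
> Initialize $\hat\Delta=0$, $B=1$ and an arbitrary $\hat\pi$. For $m=0,1,\dots$, halting as soon as $K$ episodes have been used:
>
> 1. Obtain a mixture from Design$(\hat\Delta,\hat\pi,B)$.
> 2. Run $n_m=2^mn_0$ episodes, each with a policy drawn independently from the mixture.
> 3. Apply Fit to these $n_m$ trajectories to update $(\hat\Delta,\hat\pi)$. Set $B=9\iota(\varepsilon(n_m)+\zeta)$.
> 4. If $n_m\ge N$, play $\hat\pi$ in all remaining episodes.

**Remark 4.1.** The cost is an expectation under the nominal kernel, yet it controls robust suboptimality (Lemma A.2). Design therefore solves only ordinary linear MDPs. It also needs only constant relative accuracy, so its length $n_0$ does not grow with $m$. This confines the dimension factors of LSVI-UCB to a lower-order term. The total running time is polynomial in $d$, $H$, $|\mathcal A|$ and $K$.

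## 5 MAIN THEORETICAL RESULTS

Throughout, $C$ and $c$ denote positive absolute constants, and $G=\min\{L^2/\sqrt\alpha,\ L^{3/2}/\alpha\}$.

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, DR-LSVI-OD satisfies
$$\mathrm{AveSubopt}(K)\le C\iota^{5/2}\Big[\frac G{\sqrt K}+\Big(\frac{\zeta G^2}K\Big)^{1/3}\Big]+\frac{C\iota^5d^3L^3}{\alpha^2K}.$$

Under the stronger condition (1), neither Design nor knowledge of $\alpha$ is needed.

**Theorem 5.2.** Suppose Assumption 3.1 and condition (1) hold. In epoch $m=0,1,\dots$, play $\hat\pi$ for $2^m$ episodes and then update it by applying Fit to those episodes. With probability at least $1-\delta$,
$$\mathrm{AveSubopt}(K)\le\frac{C\iota^{5/2}G}{\sqrt K}+\frac{C\iota^3dL^3}{\alpha K}.$$

Since $\mathrm{AveSubopt}(K)\le L$ and $\min\{L,x\}\le\sqrt{Lx}$, Theorem 5.2 also gives $\tilde O(L^2\sqrt{d/(\alpha K)})$ for every $K$. Up to logarithms, this improves the rate of Liu and Xu (2024a) by the factor $(H/L)^2\sqrt{d/\alpha}\ge d$, with no burn-in period.

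**Theorem 5.3.** Let $H\ge3$, $d\ge9$, $0<\rho\le1/4$, $0<\alpha\le1/(3200d)$ and $0\le\zeta\le L$. For every algorithm, each of the following holds on some instance satisfying Assumption 3.1.

(a) If $K\ge(\alpha\rho^2)^{-1}$, the instance satisfies (1) and $\mathbb E\,\mathrm{AveSubopt}(K)\ge cG/\sqrt K$.

(b) If $K\ge(\alpha\rho^2)^{-3/2}$, the instance satisfies Assumption 3.2 and
$$\mathbb E\,\mathrm{AveSubopt}(K)\ge c\big[G/\sqrt K+(\zeta G^2/K)^{1/3}\big].$$

(c) For any $K$, with no coverage requirement, $\mathbb E\,\mathrm{AveSubopt}(K)\ge c\rho L^2$.

With $\delta=1/K$, Theorems 5.1 and 5.3 determine the minimax rate in this parameter range up to logarithms, once $K$ exceeds a polynomial in $1/\alpha$ and $1/\rho$. The horizon exponent changes from $2$ to $3/2$ at $L=1/\alpha$.

**Remark 5.4.** Under (1) with $\alpha\asymp1/d$, the minimax rate is $\min\{\sqrt dL^2,dL^{3/2}\}/\sqrt K$. When $\rho\le1/H$ and $d\le H$, it equals the lower bound $dH^{1/2}L/\sqrt K$ of Liu, Wang and Xu (2024), which closes their $\sqrt H$ gap. When $d\gg L$ or $H\gg L$, it is smaller. In those regimes, their lower bound cannot hold within the class defined by (1).

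## 6 CONCLUSION

We determined the minimax rate of online linear DRMDPs in terms of the effective horizon and the quality of one covering policy. Several questions remain. DR-LSVI-OD needs valid values of $\alpha$ and $\zeta$, and we do not claim that its lower-order term is optimal. Our guarantees also exclude models in which no policy has nonsingular covariance. Theorem 5.3(c) shows that some of these are unlearnable, while others, such as tabular models with unreachable states, are learnable.

## A PROOF OF THE MAIN RESULTS

Besides the scalar Bernstein and Azuma–Hoeffding inequalities, we use three standard facts.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11.) Let $\phi_\tau$ be predictable with $\|\phi_\tau\|_2\le1$, and let $\xi_\tau$ be conditionally centered and $1$-sub-Gaussian. Put $A_j=I+\sum_{\tau<j}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta'$, for all $j$,
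$$\Big\|\sum_{\tau<j}\phi_\tau\xi_\tau\Big\|^2_{A_j^{-1}}\le d\log j+2\log(1/\delta').$$
Moreover, $\sum_{j\le n}\|\phi_j\|^2_{A_j^{-1}}\le2d\log(1+n)$.

**(F2)** (Tropp, 2012.) Let $0\preceq Y_\tau\preceq I$, $\tau\le n$, be random $d\times d$ matrices. If they are independent and $\sum\mathbb EY_\tau\succeq uI$, then $\sum Y_\tau\succeq uI/2$ except with probability $de^{-u/8}$. If they are adapted, then $\sum\mathbb E_{\tau-1}Y_\tau\succeq\sum Y_\tau-tI$ except with probability $de^{-t^2/(8n)}$.

**(F3)** For adapted $x_1,\dots,x_n\in[0,R]$, with probability at least $1-\delta'$,
$$\sum x_k\le2\sum\mathbb E_{k-1}x_k+R\log(1/\delta').$$
This follows from $e^y\le1+2y$ on $[0,1]$ and Markov's inequality.

### A.1 Proof of Proposition 3.3

Write $\mu=\mu_{h,i}$. Every $\mu'$ in the total variation ball satisfies $\mu'V\ge\mu'[V]_t\ge\mu[V]_t-\rho t$. For every $\bar\mu$ as in (a), the measure $\bar\mu+\rho\delta_{s_f}$ lies in the ball. Hence
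$$\mu[V]_t-\rho t\le T_{h,i}V\le\bar\mu V.$$
Choose $t\in[0,\|V\|_\infty]$ with $\mu(V>t)\le\rho\le\mu(V\ge t)$. Form $\bar\mu$ by deleting all mass on $\{V>t\}$, and enough mass on $\{V=t\}$ to delete $\rho$ in total. Then $\bar\mu V=\mu[V]_t-\rho t$, which proves (a).

Let $\bar\mu$ and $\bar\mu'$ be minimizers for $V$ and $V'$. Then
$$\bar\mu(V-V')\le T_{h,i}V-T_{h,i}V'\le\bar\mu'(V-V').$$
Some convex combination $\bar\mu_i$ of the two measures therefore gives equality. Taking $\bar P_h=\sum_i\phi_i\bar\mu_i$ proves (b). ∎

### A.2 Proof of Theorems 5.1 and 5.2

We need three lemmas, which are proved in Appendix B. Let
$$e_h=\|\hat Q_h-r_h-\mathbb T_h\hat V_{h+1}\|_\infty$$
be the robust Bellman residual of Fit.

**Lemma A.1** (Estimation). Let $n_*=C_1dH_2^2\iota/\alpha$ for a large absolute constant $C_1$. Suppose Fit receives $n\in[n_*,K]$ i.i.d. trajectories from a mixture of policies with $\Sigma_h\succeq(\alpha/16)I$ for all $h\le H_2$. Then $\sum_{h\le H_2}e_h\le\varepsilon(n)$ with probability at least $1-\delta/K^2$.

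**Lemma A.2** (Cost and suboptimality). Suppose $\sum_{h\le H_2}e_h\le\varepsilon$ with $\varepsilon\ge L/K$. Then every Markov policy $\pi$ satisfies
$$\mathbb E[V_1^\star(s_1)-V_1^\pi(s_1)]\le\mathrm{cost}(\pi)+10\iota\varepsilon.$$
Under Assumption 3.2, we also have $\mathrm{cost}(\pi^\circ)\le9\iota(\varepsilon+\zeta)$.

**Lemma A.3** (Design). Suppose Assumption 3.2 holds, $n_0\le K$ and $\mathrm{cost}(\pi^\circ)\le B$. With probability at least $1-\delta/K^2$, Design returns a mixture with cost at most $B$ and with $\Sigma_h\succeq(\alpha/16)I$ for all $h\le H_2$.

*Proof of Theorem 5.1.* If $n_0>K$, the bound follows from $\mathrm{AveSubopt}(K)\le L$. Assume $n_0\le K$ and take $c_0\ge\max\{C_1,4\}$, so that $n_0\ge n_*$. Since $G\ge L$, we have $\varepsilon(n)\ge L/K$ for all $n\le K$.

There are at most $1+\log_2K$ epochs. The hypothesis of Lemma A.3 holds in epoch $0$, where all costs vanish. Whenever it holds in one epoch, Lemmas A.3, A.1 and A.2, applied in that order, establish it for the next. Hence all three lemmas apply to every completed call with probability at least $1-\delta/2$.

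Let $x_k\in[0,L]$ be the suboptimality in episode $k$. Let $\bar x_k$ be its conditional mean given the history before $\pi^k$ is drawn. On the event above, we bound $\sum_k\bar x_k$ in three parts.

- All calls to Design, together with epoch $0$, contribute at most $C\iota n_0L$.
- Epoch $m\ge1$ occurs only if $n_{m-1}<N$. Each of its $n_m$ sampling episodes has $\bar x_k\le19\iota\varepsilon(n_{m-1})+9\iota\zeta$. Summing the geometric series gives $C\iota^{5/2}G\sqrt N+C\iota\zeta N$.
- Each episode in step 4 has $\bar x_k\le10\iota\varepsilon(N)$.

By (F3) and $N\le K$, with probability at least $1-\delta$,
$$\mathrm{AveSubopt}(K)\le\frac{C\iota^{5/2}G}{\sqrt N}+\frac{C\iota\zeta N}K+\frac{C\iota n_0L}K.$$
The choice of $N$ gives $G/\sqrt N\le G/\sqrt K+(\zeta G^2/K)^{1/3}$ and $\zeta N/K\le(\zeta G^2/K)^{1/3}$. Finally, $n_0\le Cd^3L^2\iota^4/\alpha^2$. ∎

*Proof of Theorem 5.2.* We may assume $n_*\le K$. Epoch $0$ and the epochs with $2^{m-1}<n_*$ contain at most $4n_*$ episodes in total. For every later epoch, condition (1) lets us apply Lemma A.1 to the preceding epoch's data. Lemma A.2 then gives $\bar x_k\le10\iota\varepsilon(2^{m-1})$. Summing over epochs and applying (F3) bounds $\sum_kx_k$ by $C\iota^{5/2}G\sqrt K+Cn_*L$. ∎

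### A.3 Proof of Theorem 5.3

The construction hides one bit per step in two factors. Their sum does not depend on the bit, but the sum of their robust backups does. The bit can be observed only at a rarely visited, noisy state.

**Construction.** Set
$$p=400\alpha,\quad\ell=\max\{1,\lfloor L/4\rfloor\},\quad q=\min\Big\{\frac12,\frac1{18\ell p}\Big\},\quad\mathcal I=\{2,\dots,\ell+1\},\quad\mathcal J=\{3,\dots,d\}\setminus\{8\}.$$
Then $dp\le1/8$, $\ell\ge L/8$, $\rho\ell\le1/4$ and $H\ge2\ell+1$. Let $\gamma\in(0,\rho]$ and $\xi\in[0,1/4]$ be parameters. The instances are indexed by $u\in\{0,1\}^{\mathcal I}$.

The states are $s_f$, $s_g$, $x$, $y_0$ and $y_j$ for $j\in\mathcal J$. Actions are pairs $(a,b)\in\{0,1\}^2$, and they matter only at $x$. The features are
$$\phi(x,(a,b))=\tfrac a4(\mathbf 1_3+\mathbf 1_4)+\tfrac{1-a}2\mathbf 1_5+\tfrac b2\mathbf 1_8+\tfrac{1-b}2\mathbf 1_9,$$
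$$\phi(y_0)=\tfrac12(\mathbf 1_7+\mathbf 1_6),\qquad\phi(y_3)=\tfrac12(\mathbf 1_3+\mathbf 1_6),\qquad\phi(y_4)=\tfrac12(\mathbf 1_3+\mathbf 1_4),$$
together with $\phi(s_f)=\mathbf 1_1$, $\phi(s_g)=\mathbf 1_2$, and $\phi(y_j)=\mathbf 1_j$ for the other $j\in\mathcal J$. The reward vector is $\theta_h=\mathbf 1_2+\xi\mathbf 1_9$.

At every step,
$$\mu_1=\delta_{s_f},\qquad\mu_2=\delta_{s_g},\qquad\mu_8=\delta_x+p\sum_{j\in\mathcal J}(\delta_{y_j}-\delta_x),$$
and $\mu_9$ is $\mu_8$ with $y_3$ replaced by $y_0$. Write $\psi(t)=t\delta_{s_g}+(1-t)\delta_x$. For $h\in\mathcal I$, set
$$\mu_{h,3}=\psi(\gamma(1-u_h)),\quad\mu_{h,4}=\psi(\rho+\gamma u_h),\quad\mu_{h,5}=\psi(\rho+\gamma/4),\quad\mu_{h,6}=\psi(q).$$
All remaining factors equal $\delta_x$. The initial distribution is $(\delta_{s_f}+\delta_{s_g})/4+\mu_8/2$.

We use three versions of this family:

- Version (a) allows only $b=1$ and has $\xi=0$.
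- Version (b) allows both values of $b$ and has $\xi=\zeta/(4L)$.
- Version (c) allows only $b=0$ and has $\xi=0$.

**Step 1: visitation.** Start from $x$ at any step, under any policy. The nominal chain never reaches $s_f$. At each step, every $y_j$ has probability at most $p$, and so does the pair $\{y_0,y_3\}$. The $y$-states together have probability at most $1/8$.

The chain can move into $s_g$ only at a step in $\mathcal I$. At each such step, it does so with probability at most
$$\frac{5\rho}8+p\Big(\frac{\rho+q}2+\rho+\frac{5\rho}4+q\Big)\le\frac{2\rho}3+\frac{3pq}2.$$
The terms on the left correspond to $x$, $\{y_0,y_3\}$, $y_4$, $y_5$ and $y_6$, and we used $p\le1/72$. The chain therefore reaches $s_g$ with probability at most $1/6+1/12=1/4$. At every later step, it is at $x$ with probability at least $5/8$.

**Step 2: coverage.** Take any policy that always uses $b=1$. Since $\Pr(s_1=x)\ge7/16$, Step 1 gives $\Pr(s_h=x)\ge1/4$ for all $h$. Hence each of $x$, $s_f$, $s_g$ and $y_j$ ($j\in\mathcal J$) has probability at least $p/8$ at every step.

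For $v\in\mathbb R^d$, let $E$ be the sum of $\langle\phi,v\rangle^2$ over these states, using at $x$ the action $(a,1)$ that minimizes this quantity. The features give
$$\sum_{j\notin\{3,4,8\}}v_j^2\le E,\qquad|v_3|\le3\sqrt E,\qquad|v_4|\le5\sqrt E,\qquad|v_8|\le3\sqrt E.$$
Thus $\|v\|_2^2\le44E$, and $v^\top\Sigma_h^\pi v\ge pE/8\ge\alpha\|v\|_2^2$. In particular, version (a) satisfies (1).

**Step 3: gaps.** We have $V_h^\star(s_g)=g_h$. Taking $\bar\mu=(1-\rho)\mu$ in Proposition 3.3(a) and using Step 1,
$$V_h^\pi(x)\le\sum_{t\ge h}(1-\rho)^{t-h}\,\mathbb E_\pi[r_t\mid s_h=x]\le(1/4+\xi)g_h\le g_h/2.$$
Put $\Gamma_h=g_{h+1}-V^\star_{h+1}(x)\ge0$. For $h\in\mathcal I$, the sum $g_{h+1}$ has at least $\ell$ terms of size at least $3/4$. Hence $\Gamma_h\ge3\ell/8$.

The robust backup of $V^\star_{h+1}$ under the factor $\psi(t)$ equals
$$(1-\rho)V^\star_{h+1}(x)+(t-\rho)_+\Gamma_h.$$
Since $\gamma\le\rho$, factors 3 and 7 have equal backups. So $V_h^\star(y_3)=V_h^\star(y_0)$ for all $h$, and factors 8 and 9 have equal backups as well. Consequently,
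$$\Delta_h(x,(a,b))=\frac{\xi b}2+\frac{\gamma\Gamma_h}8\,\mathbb 1\{h\in\mathcal I,\ a\ne u_h\},$$
and all other gaps vanish.

By (3), the policy with $b=1$ and $a=u_h$ on $\mathcal I$ loses at most $L\xi/2\le\zeta$ from every state and step. Together with Step 2, this shows that version (b) satisfies Assumption 3.2.

Now unroll (3) from $s_1=x$ for an arbitrary policy. For $h\le\ell+1$, the law of $s_h$ under $\bar P$ is dominated by the nominal law and has mass $(1-\rho)^{h-1}\ge3/4$. It therefore puts mass at least $5/8-1/4$ on $x$. This yields
$$\mathbb E[V_1^\star(s_1)-V_1^\pi(s_1)]\ge c\sum_{h\in\mathcal I}\Big[\gamma\ell\,\pi_h(a\ne u_h|x)+\xi\,\pi_{h-1}(b=1|x)\Big].\tag{4}$$

**Step 4: testing.** We apply Assouad's method. Fix $h\in\mathcal I$ and all bits other than $u_h$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the whole interaction for $u_h=0$ and $u_h=1$.

Because $\mu_{h,3}+\mu_{h,4}$ does not depend on $u_h$, the two nominal kernels differ only at state $y_3$ and step $h$. There they equal $\psi((q+\gamma)/2)$ and $\psi(q/2)$. Bounding the KL divergence by the $\chi^2$ divergence shows that it is at most $\gamma^2/q$.

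State $y_3$ is reached at step $h$ only from $x$ with $b=1$, and then with probability $p/2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{p\gamma^2}{2q}\,n_b,\qquad n_b=\mathbb E_0\sum_k\pi^k_{h-1}(b=1|x).$$

For $N\ge(\alpha\rho^2)^{-1}$, choose $\gamma=\sqrt{q/(pN)}\le\rho$. The definition of $q$ gives
$$\gamma\ell^2=\frac1{\sqrt N}\min\Big\{\frac{\ell^2}{\sqrt{2p}},\frac{\ell^{3/2}}{\sqrt{18}\,p}\Big\}\ge\frac{cG}{\sqrt N}.$$
Let $f=K^{-1}\sum_k\pi_h^k(a=1|x)\in[0,1]$. If $n_b\le N$, Pinsker's inequality gives
$$\mathbb E_0f+\mathbb E_1(1-f)\ge1/2.\tag{5}$$
We now average (4) over the episodes and over a uniformly random $u$.

*Part (a).* Take $N=K$ in version (a). Then (5) always holds, and the average is at least $c\gamma\ell^2\ge cG/\sqrt K$.

*Part (b).* If $\zeta\le G/\sqrt K$, the claim follows from part (a). Otherwise, use version (b) with $N=(GK/\zeta)^{2/3}\ge K^{2/3}\ge(\alpha\rho^2)^{-1}$. For each pair of instances, either (5) holds or $n_b>N$. The average is therefore at least
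$$c\ell\min\{\gamma\ell,\ \xi N/K\}\ge c\min\{G/\sqrt N,\ \zeta N/K\}=c(\zeta G^2/K)^{1/3}.$$
In this case $(\zeta G^2/K)^{1/3}\ge G/\sqrt K$, so the claim follows.

*Part (c).* In version (c), $\mathbb P_0=\mathbb P_1$ for every $\gamma$. Thus (5) holds with $\gamma=\rho$, and the average is at least $c\rho\ell^2$. ∎

## B PROOF OF TECHNICAL LEMMAS

The hypotheses of Lemmas A.1 and A.3 imply $d,H_2\le K$. A union bound over polynomially many events in $K$ therefore changes $\iota$ only by a constant factor.

### B.1 Proof of Lemma A.1

Put $\lambda=\alpha n/32$. By (F2), we may assume $\Lambda_h\succeq\lambda I$ for all $h\le H_2$.

Let $\bar V_h$ be the optimal robust value of the problem that ends after step $H_2$, and let $E=\sum_he_h$. By (2), $\|\hat V_h-\bar V_h\|_\infty\le E$ for all $h$.

**Step 1: total variance under any policy.** Let $\sigma_h^2(s,a)$ be the variance of $\bar V_{h+1}$ under $P_h(\cdot|s,a)$. By (2) and $\rho L\le1$, every action satisfies
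$$\bar V_h(s)\ge\mathbb T_h\bar V_{h+1}(s,a)\ge P_h\bar V_{h+1}(s,a)-1.$$
With $Y_h=L-\bar V_h\in[0,L]$, this gives $P_hY_{h+1}\ge(Y_h-1)_+$. Since $(y-1)_+^2\ge y^2-2y$ for $y\ge0$,
$$\sigma_h^2(s,a)\le P_hY_{h+1}^2(s,a)-Y_h^2(s)+2L.$$
The first two terms telescope in expectation. Hence, for every policy,
$$\mathbb E_\pi\sum_{h\le H_2}\sigma_h^2(s_h,a_h)\le L^2+2LH_2\le3LH_2.$$
Let $S_h=\sum_\tau\sigma_h^2(s_h^\tau,a_h^\tau)$. By (F3) and $n\ge L\iota$, we may assume
$$\sum_hS_h\le6nLH_2+C\iota H_2L^2\le CnLH_2.\tag{6}$$

**Step 2: one regression coordinate.** We have $e_{H_2}=0$. Fix $h<H_2$ and $i$, and condition only on $(s_h^\tau,a_h^\tau)_{\tau\le n}$. The next states are then independent, with laws $P_h(\cdot|s_h^\tau,a_h^\tau)$. Define
$$\omega_\tau=\mathbf 1_i^\top\Lambda_h^{-1}\phi_h^\tau,\qquad Z_i(f)=\sum_\tau\omega_\tau\big(f(s^\tau_{h+1})-P_hf(s_h^\tau,a_h^\tau)\big).$$
Then $\sum_\tau\omega_\tau^2=(\Lambda_h^{-1})_{ii}\le1/\lambda$ and $|\omega_\tau|\le1/\lambda$. By Cauchy–Schwarz, $|Z_i(f)|\le2\|f\|_\infty\sqrt{n/\lambda}$.

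Linearity of $P_h$ gives $\hat z_{h,i}(t)-\mu_{h,i}[\hat V_{h+1}]_t=Z_i([\hat V_{h+1}]_t)$. Clipping cannot increase the error, because $T_{h,i}\hat V_{h+1}\le(1-\rho)g_{h+1}=g_h-1$. The residual at $s_f$ is zero. Proposition 3.3(a) therefore gives
$$e_h\le\max_i\sup_{t\in[0,L]}\big|Z_i([\hat V_{h+1}]_t)\big|.$$

Let $\mathcal G=\{0,L/n,\dots,L\}$. For $\nu\in\mathcal G^d$, let $V_\nu=\mathbb 1\{s\ne s_f\}\max_a(r_{h+1}+\phi^\top\nu)$. Truncation does not increase variance, so $Z_i([\bar V_{h+1}]_t)$ has conditional variance at most
$$v_h=\min\{L^2/\lambda,\ S_h/\lambda^2\}.$$
Bernstein's and Hoeffding's inequalities give, simultaneously for all $h$, $i$, $t\in\mathcal G$ and $\nu\in\mathcal G^d$,
$$|Z_i([\bar V_{h+1}]_t)|\le C\sqrt{\iota v_h}+C\iota L/\lambda,$$
$$|Z_i([V_\nu]_t-[\bar V_{h+1}]_t)|\le C\sqrt{d\iota/\lambda}\;\|V_\nu-\bar V_{h+1}\|_\infty.$$
For large $C_1$, the coefficient $C\sqrt{d\iota/\lambda}$ is at most $1/(2H_2)$.

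Round $(\hat\nu_{h+1},t)$ to the grid. This changes $[\hat V_{h+1}]_t$ by at most $2L/n$, and hence changes $Z_i$ by at most $4L/\lambda$. The rounded $\nu$ satisfies $\|V_\nu-\bar V_{h+1}\|_\infty\le E+L/n$. Therefore
$$e_h\le C\sqrt{\iota v_h}+C\iota L/\lambda+E/(2H_2).$$

**Step 3: summation.** Sum over $h$ and move $E/2$ to the left. By Cauchy–Schwarz and (6),
$$E\le C\sqrt\iota\,H_2\min\Big\{\frac L{\sqrt\lambda},\frac{\sqrt{nL}}\lambda\Big\}+\frac{C\iota H_2L}\lambda.$$
The first term absorbs the second, since $\lambda\ge\iota$ and $n\ge L\iota$. Substituting $\lambda=\alpha n/32$ and $H_2\le4L\iota$ gives $E\le c_1G\iota^{3/2}/\sqrt n$. ∎

### B.2 Proof of Lemma A.2

Let $D_h=\hat V_h-V_h^\star$. By (2),
$$\|D_h\|_\infty\le e_h+(1-\rho)\|D_{h+1}\|_\infty.$$
If $H_2=H$, then $D_{H_2+1}=0$. Otherwise $H_2=2H_1$, $\|D_{H_2+1}\|_\infty\le L$ and $(1-\rho)^{H_1}\le1/K$. In both cases, $\|D_h\|_\infty\le2\varepsilon$ for $h\le H_1+1$.

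For $h\le H_1$, we have $\hat\Delta_h-\Delta_h=D_h-(\hat Q_h-Q_h^\star)$. The second inequality in (2) gives
$$\big|\hat\Delta_h-\Delta_h-(D_h-P_hD_{h+1})\big|\le e_h+2\rho\varepsilon.$$
Let $A(\pi)=\mathbb E_\pi\sum_{h\le H_1}\Delta_h(s_h,a_h)$. The terms $D_h-P_hD_{h+1}$ telescope under $\mathbb E_\pi$, so
$$|\mathrm{cost}(\pi)-A(\pi)|\le4\varepsilon+\varepsilon+2\rho H_1\varepsilon\le9\iota\varepsilon.\tag{7}$$

Unroll (3) for $H_1$ steps. The remainder is zero if $H_1=H$, and at most $(1-\rho)^{H_1}L\le L/K$ otherwise. Since $\Delta_h\ge0$ and $\bar P_h\le P_h$, we obtain $\mathbb EW_1(s_1)\le A(\pi)+\varepsilon$. With (7), this proves the first claim.

For $\pi^\circ$, we have $0\le W_h\le\zeta$, and hence $\bar P_hW_{h+1}\ge P_hW_{h+1}-\rho\zeta$. Substituting this into (3) and telescoping gives $A(\pi^\circ)\le(1+\rho H_1)\zeta\le3\iota\zeta$. With (7), this proves the second claim. ∎

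### B.3 Proof of Lemma A.3

Condition on the history before the call, so that $\hat\Delta$ and $\kappa$ are fixed. For the analysis, continue the loop for all $n_0$ episodes. We prove each concentration bound simultaneously for all $J\le n_0$, so it holds at the stopping time.

Every state has an action with $\hat\Delta_h=0$. Consequently,
$$0\le U_h^j\le2,\qquad0\le\kappa\hat\Delta_h(s,\pi_h^j(s))\le2.\tag{8}$$

**Step 1: confidence bounds.** We follow the covering argument of Jin et al. (2020). Take $c_0\ge c_\beta^2$, so that $\beta^2\le K$. For $h<H_2$, each $U_{h+1}^j$ has the form
$$\max_a\Big\{\phi^\top X\phi-\kappa\hat\Delta_{h+1}+\mathrm{clip}_{[0,1]}\big(\phi^\top w+\sqrt{\phi^\top A\phi}\big)\Big\},$$
where $X,A\succeq0$, $\|X\|_F\le1$, $\|w\|_2\le2K$ and $\|A\|_F\le K^2$.

Two such functions differ by at most $\|X-X'\|_F+\|w-w'\|_2+\|A-A'\|_F^{1/2}$. The class therefore has a $(1/K)$-net of log-cardinality at most $Cd^2\iota$. Applying (F1) on the net, with rounding error at most $2$, gives
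$$\Big\|\sum_{\tau<j}\phi_h^\tau\big(U^j_{h+1}(s^\tau_{h+1})-P_hU^j_{h+1}(s_h^\tau,a_h^\tau)\big)\Big\|_{(I+M_h^j)^{-1}}\le Cd\sqrt\iota.$$
The ridge bias adds at most $\|(\mu_{h,i}U^j_{h+1})_{i\le d}\|_2\le2\sqrt d$. The constant $C$ does not depend on $c_\beta$ or $c_0$. For large $c_\beta$, we therefore have, for all $j,h,s,a$,
$$|\phi^\top w_h^j-P_hU^j_{h+1}|\le\beta\|\phi\|_{(I+M_h^j)^{-1}}.\tag{9}$$

**Step 2: cost.** By (9), the clipped term in $U_h^j$ lies between $\min\{1,P_hU^j_{h+1}\}$ and $P_hU^j_{h+1}+2\beta\|\phi\|_{(I+M_h^j)^{-1}}$.

The optimal nominal values for the rewards $R^j$ are at most $\sum_h\operatorname{tr}X_h^j=1$. Backward induction thus shows that $U_h^j$ dominates them. Comparing with $\pi^\circ$,
$$\mathbb E_{s_1}U_1^j(s_1)\ge\sum_h\operatorname{tr}(X_h^j\Sigma_h^{\pi^\circ})-\kappa\,\mathrm{cost}(\pi^\circ)\ge\alpha/2.$$
Along the observed trajectory,
$$U_h^j(s_h^j)\le R_h^j(s_h^j,a_h^j)+P_hU^j_{h+1}(s_h^j,a_h^j)+2\beta\|\phi_h^j\|_{(I+M_h^j)^{-1}}.$$
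Sum this over $h\le H_2$ and $j\le J$. By (F1), the bonuses total at most $C\beta H_2\sqrt{dn_0\iota}$.

Three martingales remain. They come from the initial states, from the transitions, and from replacing the realized costs by $\mathrm{cost}(\pi^j)$. By (8) and the Azuma–Hoeffding inequality, they total at most $CH_2\sqrt{n_0\iota}$. Hence
$$\sum_{j\le J}b_j\ge\frac{\alpha J}2+\kappa\sum_{j\le J}\mathrm{cost}(\pi^j)-\eta,\qquad\eta=Cd^{3/2}H_2\iota\sqrt{n_0}.\tag{10}$$
Enlarge $C$ so that $\eta\ge\max\{1,\log(dH_2)\}$ and so that the adapted bound in (F2) applies with $t=\eta$. Then choose $c_0$ so that $\eta\le\alpha n_0/32$.

At $J=n_0$, the right side of (10) exceeds $\alpha n_0/4$. The stopping threshold is therefore reached, and at the stopping time
$$\alpha n_0/4\le\sum_{j\le J}b_j\le\alpha n_0/4+1.$$
Now (10) gives $\kappa\sum_{j\le J}\mathrm{cost}(\pi^j)\le\alpha n_0/2$. Since $\hat\pi$ has cost zero, the mixture has cost at most $\alpha/(2\kappa)=B$.

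**Step 3: coverage.** Let $\Phi_j=\sum_h\operatorname{tr}\exp(-M_h^j)$, so that $\Phi_1=dH_2$. We use the Golden–Thompson inequality $\operatorname{tr}e^{M+Y}\le\operatorname{tr}(e^Me^Y)$ for symmetric matrices, and the bound $e^{-Y}\preceq I-Y/2$ for $0\preceq Y\preceq I$. Together they give $\Phi_{j+1}\le(1-b_j/2)\Phi_j$. Therefore
$$\lambda_{\min}(M_h^{J+1})\ge-\log\Phi_{J+1}\ge\frac{\alpha n_0}8-\log(dH_2).$$
By the adapted bound in (F2),
$$\sum_{j\le J}\Sigma_h^{\pi^j}\succeq M_h^{J+1}-\eta I\succeq\Big(\frac{\alpha n_0}8-2\eta\Big)I\succeq\frac{\alpha n_0}{16}I.$$
Dividing by $n_0$ proves the lemma. ∎
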